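# SELF-UPDATING DETECTION OF ABNORMAL BEHAVIOR UNDER UNBOUNDED DENSITIES: THE CRITICAL DIMENSION IS TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-of-balls detector of Devroye and Wise is trained on $n$ normal observations in $\mathbb R^d$. It then adds to its training set every observation that it accepts from an unending contaminated stream. We ask whether it stays reliable when the abnormal observations are known only to have a density. Let the radii be deterministic, with $\rho_t\downarrow0$ and $t\rho_t^d\uparrow\infty$. On the line, the largest future probability of a miss tends to zero for all such problems if and only if $\sum\rho_t^2<\infty$. In the plane it does so if and only if $t\rho_t^2=O(\log t)$. For $d\ge3$ no such radii achieve this. The exact condition is also found for abnormal densities in $L^p$, $1\le p<\infty$, and the critical exponent is $p=d-1$.

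## 1. Introduction.

A detector that monitors a machine keeps receiving measurements after its training has ended, and it is tempting to let it learn from those that it has passed as normal. The danger is that one wrongly accepted measurement makes its neighbors acceptable, and these in turn admit theirs. We wish to know when this process stays under control for all time.

Let $X_1,\dots,X_n$ be independent $\mathbb R^d$-valued measurements of normal behavior, with unknown distribution $\mu$ and support $S$. Devroye and Wise [7] accept a new measurement if it lies within $\rho_n$ of some $X_i$. They prove that the probability of error tends to zero when

$$\rho_n\to0\quad\text{and}\quad n\rho_n^d\to\infty. \tag{1}$$

Their theorem holds in every dimension and for every $\mu$. The distribution of the new measurement must be absolutely continuous with respect to $\mu$ on $S$, but it is arbitrary outside $S$. Later work treats the choice of radius and rates of convergence, again for correctly labeled training data (Baíllo, Cuevas and Justel [1], Cuevas and Rodríguez-Casal [5], and Biau, Cadre and Pelletier [4]).

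Detectors that store what they accept are used on data streams (Moulton et al. [11]). The poisoning of other adaptive detectors has been analyzed by Kloft and Laskov [9] and Balachandran [2]. With a constant radius and a uniform stream, the stored points grow as in the model of Deijfen [6].

Our question is how much of the freedom outside $S$ survives self-updating. An unbounded abnormal density can contain thin channels along which the accepted region advances quickly. We show that for $d\ge3$ an integrable density can have enough channels to flood a whole cube, for any given radii satisfying (1). In the plane, channels can still carry stored points far from $S$. For radii with $\rho_t\downarrow0$ and $t\rho_t^2\uparrow\infty$, however, they can flood a positive area only if $t\rho_t^2/\log t$ is unbounded. Thus the familiar order $(\log t/t)^{1/2}$ is exactly the largest safe one.

In § 2 we define the procedure and treat false alarms and densities in $L^p$ with $p>d-1$. The critical case $p=d-1$ is the subject of § 3. A counterexample in § 4 shows that the conditions obtained for misses are necessary, and § 5 draws the conclusions for the choice of radii.

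## 2. Detection with a self-updating estimate.

Fix $0<\varepsilon<1$ and a probability measure $\kappa$, the contamination. Let $X_1,X_2,\dots$ be independent, with distribution $\mu$ for $t\le n$ and

$$\lambda=(1-\varepsilon)\mu+\varepsilon\kappa$$

for $t>n$. The first $n$ observations are *stored*. For $t>n$ put

$$S_{n,t}=\bigcup_{i<t,\ X_i\text{ stored}}A(X_i,\rho_t), \tag{2}$$

where $A(x,r)$ is the closed ball for an $\ell_q$ norm $\|\cdot\|$, $1\le q\le\infty$. The observation $X_t$ is declared normal, and is stored, if and only if $X_t\in S_{n,t}$. By induction, enlarging the radii enlarges every $S_{n,t}$.

Let $\nu$ be the distribution of a measurement to be classified. It may be $\kappa$, $\lambda$, or something else. The largest probabilities of a false alarm and of a miss are

$$\tilde L_n=\sup_{t>n}\nu(S\setminus S_{n,t}),\qquad \hat L_n=\sup_{t>n}\nu(S_{n,t}\setminus S).$$

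The procedure is *consistent* if both tend to zero in probability. Unless otherwise stated, we assume that

$$\rho_t\downarrow0\quad\text{and}\quad t\rho_t^d\uparrow\infty, \tag{3}$$

where monotonicity is meant in the wide sense.

Distances in the proofs refer to the maximum norm $|\cdot|$, which satisfies $|x|\le\|x\|\le d|x|$. Put $r_k=2^{-k}$ and $u_k=r_k/(12d)$. *Stage* $k$ is the set of times

$$I_k=\{t:r_{k+1}<\rho_t\le r_k\},$$

and $N_k$ is its cardinality. During stage $k$, every point within $6u_k$ of a previously stored point is accepted. We write $k_0=k_0(n)$ for the stage containing $n+1$, so that $k_0\to\infty$.

Let $\tau_k$ be the number of $t$ with $\rho_t>r_k$, and put $a_k=\tau_{k+1}r_k^d$. For large $k$, (3) gives $(\tau_{k+1}+1)r_{k+1}^d>\tau_kr_k^d$, and so $\tau_{k+1}\ge2^d\tau_k$. Hence, for large $k$,

$$a_k\uparrow\infty,\qquad \frac{a_k}2\le N_kr_k^d\le a_k,\qquad 2^{-d}a_k\le\max_{t\in I_k}t\rho_t^d\le a_k. \tag{4}$$

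False alarms are easily controlled.

**THEOREM 1.** *Let $\mu$ and $\kappa$ be arbitrary, and let the restriction of $\nu$ to $S$ be absolutely continuous with respect to $\mu$. If* (3) *holds and*

$$t\rho_t^d/\log\log t\to\infty, \tag{5}$$

*then $\tilde L_n\to0$ in probability.*

*Proof.* Take nested grids of half-open cubes of side $u_k$, $k\ge0$, and let $Q_k(x)$ be the cube containing $x$. Inside a cube of side $u_0$, the maximal cubes with $\mu(Q)<c\operatorname{vol}(Q)$ have total $\mu$-measure at most $cu_0^d$. Thus $c(x)=\inf_k\mu(Q_k(x))/u_k^d$ is positive for $\mu$-almost every $x$.

Suppose that $Q_k(x)$ receives an observation during stage $k$ for every $k\ge k_0-1$. The first of these observations is stored because its index is at most $n$. By induction all of them are stored, and $x\in S_{n,t}$ for all $t>n$. The probability that the supposition fails is at most

$$\sum_{k\ge k_0-1}\exp\{-(1-\varepsilon)c(x)N_ku_k^d\}.$$

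This tends to zero when $c(x)>0$, since (4) and (5) give $a_k/\log k\to\infty$. Integration with respect to $\nu$ over $S$ yields $E\tilde L_n\to0$. Q.E.D.

To study misses, we give each stored $X_t$, $t>n$, a parent, namely an earlier stored point within $\rho_t$ of it. With probability one, following parents from a stored point leads to $S$. We stop at the first point of $S$ that is met, and call the resulting sequence, read forward in time, the *line* of the stored point. All its members after the first lie in $S^c$ and have indices greater than $n$.

An *$m$-path* of mesh $r$ is a sequence $Q_0,\dots,Q_m$ of distinct cubes from the grid of side $r$ in which consecutive cubes touch. It is *traversed in $U$ during $I$* if there are times $t_0<\dots<t_m$ in $I$ with $X_{t_i}\in Q_i\cap U$.

Consider observations, taken in order of arrival, with successive distances at most $r$. If the first and last are at least $mr$ apart, then they traverse an $m$-path starting from the cube of the first. To see this, erase the loops from their sequence of cubes in chronological order and keep the first $m+1$ cubes.

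The next lemma is the usual path count of first passage percolation, adapted to unequal masses. A count of this kind is used scale by scale in [3].

**LEMMA 1.** *Let $I$ consist of $N$ times greater than $n$, let $U$ be a Borel set, and put $C_0=3^de^2$. Consider a family of $m$-paths of mesh $r$, each satisfying*

$$C_0N\,\lambda\bigl(U\cap(Q_1\cup\dots\cup Q_m)\bigr)\le m^2. \tag{6}$$

*The probability that some path of the family is traversed in $U$ during $I$ is at most $Ne^{-m}$.*

*Proof.* By the inequality of arithmetic and geometric means, a given path is traversed with probability at most

$$\binom N{m+1}\lambda(Q_0)\Bigl(\frac m{C_0N}\Bigr)^m\le N\lambda(Q_0)\Bigl(\frac e{C_0}\Bigr)^m.$$

At most $3^{dm}$ paths start from each $Q_0$, and $\sum_{Q_0}\lambda(Q_0)=1$. Q.E.D.

From now on, $f$ denotes the density of the restriction of $\kappa$ to $S^c$. For $1\le p<\infty$ we put

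$$s=d+1-\frac{d-1}p.$$

**THEOREM 2.** *Let $\mu$ and $\nu$ be arbitrary, and let $f\in L^p$. If* (3) *holds and*

$$\sum_t\rho_t^s<\infty, \tag{7}$$

*then $\hat L_n\to0$ in probability. If $d=1$, the conclusion holds for every $\kappa$.*

*Proof.* Let $g(y)$ be the distance from $y$ to $S$. We define deterministic numbers $h_k$, starting from $h_{k_0}=0$. Given $h_k$, let

$$U_k(m)=\{y:h_k<g(y)\le h_k+(m+2)r_k\},$$

and let $m_k$ be the least integer $m\ge(d+2)k$ for which

$$(mr_k)^{1+1/p}\ge C_0N_kr_k^s\,\|f\mathbf 1_{U_k(m)}\|_{L^p}. \tag{8}$$

Put $U_k=U_k(m_k)$ and $h_{k+1}=h_k+(m_k+2)r_k$.

By Hölder's inequality, the part of $U_k$ in any $m_k$ cubes of side $r_k$ has $\lambda$-measure at most $\|f\mathbf 1_{U_k}\|_{L^p}(m_kr_k^d)^{1-1/p}$. Thus (8) implies (6) for every $m_k$-path of mesh $r_k$, with $U=U_k$ and $I=I_k\cap(n,\infty)$.

Suppose that all points stored before stage $k$ have $g\le h_k$, and that a point with $g>h_{k+1}$ is stored during that stage. Part of its line then runs inside $U_k$ from $\{g\le h_k+r_k\}$ to $\{g>h_{k+1}-r_k\}$, and so traverses an $m_k$-path during stage $k$. By Lemma 1, all stored points satisfy $g\le h_\infty=\lim h_k$, except on an event of probability at most

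$$\sum_{k\ge k_0}N_ke^{-(d+2)k}.$$

This tends to zero, because (7) gives $N_k=O(2^{(d+1)k})$.

The minimality of $m_k$ implies that

$$h_{k+1}-h_k\le\bigl((d+2)k+3\bigr)r_k+\bigl(C_0N_kr_k^s\|f\mathbf 1_{U_k}\|_{L^p}\bigr)^{p/(p+1)}.$$

The sets $U_k$ are disjoint, so Hölder's inequality for sums gives

$$h_\infty\le\sum_{k\ge k_0}\bigl((d+2)k+3\bigr)r_k+\Bigl(C_0\|f\|_{L^p}\sum_{k\ge k_0}N_kr_k^s\Bigr)^{p/(p+1)}.$$

By (7), the right side tends to zero as $n\to\infty$. Outside the exceptional event,

$$\hat L_n\le\nu\{0<g\le h_\infty+\rho_n\}\to0.$$

For $d=1$ we have $s=2$ for every $p$. In that case use the argument with $p=1$, replacing $\|f\mathbf 1_U\|_{L^1}$ by $\kappa(U)$. Q.E.D.

Notice that (3) and (7) can hold together only if $s>d$, that is, only if $p>d-1$.

## 3. The critical case.

Let $d\ge2$ and $p=d-1$. For $d=2$ this covers every density. The stored points need not remain near $S$, as we shall see in § 4. We show instead that almost every point outside $S$ is hard to approach.

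The geometric tool is a variant of the Marcinkiewicz integral [12, Chap. I]. The idea of using it to show that easily reached points form a null set comes from the work of Jones and Makarov [8] on boundaries of planar domains; see also Koskela and Rohde [10]. We call $\int_Edv/v$ the *logarithmic length* of a set $E\subset(0,\infty)$.

**LEMMA 2.** *Let $d\ge2$, let $F\subset\mathbb R^d$ be closed and nonempty, and let $\delta(y)$ be the distance from $y$ to $F$. For $\eta>0$ and $0<v<1/2$, put*

$$\omega(v)=\eta v\Bigl(\log\frac1v\Bigr)^{-1/(d-1)},\qquad D_x(v)=\max_{|y-x|=v}\delta(y),$$

*and let $E_x=\{v\in(0,1/2):D_x(v)\ge2\omega(v)\}$. Then, for Lebesgue almost every $x\in F$, the logarithmic length of $E_x\cap[\sigma,1/2)$ is $o(\log(1/\sigma))$ as $\sigma\to0$.*

*Proof.* Define

$$G(x)=\int_{0<|y-x|<1/2}\mathbf 1_{\{\omega(|y-x|)\le\delta(y)\}}\Bigl(\frac{\omega(|y-x|)}{\delta(y)}\Bigr)^{d-1}\frac{dy}{|y-x|^d},$$

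where the integrand is zero on $F$. We have $\omega'(v)/\omega(v)\ge1/v$. For fixed $y\notin F$, the integral of the integrand with respect to $x$ is therefore at most

$$d2^d\int_0^{\delta(y)}\Bigl(\frac w{\delta(y)}\Bigr)^{d-1}\frac{dw}w=\frac{d2^d}{d-1}.$$

Hence $G$ is locally integrable, and so it is finite almost everywhere.

Let $x\in F$ and $v\in E_x$, and write $D=D_x(v)$, so that $D\le v$. The function $\delta$ is 1-Lipschitz. Consequently $\omega(v)\le D/2\le\delta\le D$ on a part of the surface $\{y:|y-x|=v\}$ of area at least $(D/2)^{d-1}$. Integrating over $v$, we find that

$$G(x)\ge\int_{E_x}\Bigl(\frac{\omega(v)}2\Bigr)^{d-1}\frac{dv}{v^d}=\Bigl(\frac\eta2\Bigr)^{d-1}\int_{E_x}\frac{dv}{v\log(1/v)}.$$

When $G(x)<\infty$, multiply the last integrand by $\mathbf 1_{\{v\ge\sigma\}}\log(1/v)/\log(1/\sigma)$ and apply dominated convergence. Q.E.D.

**THEOREM 3.** *Let $d\ge2$, let $\mu$ be arbitrary, let $f\in L^{d-1}$, and let the restriction of $\nu$ to $S^c$ have a density. If* (3) *holds and*

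$$t\rho_t^d=O\bigl((\log t)^{1/(d-1)}\bigr), \tag{9}$$

*then*

$$E\,\nu\Bigl(\bigcup_{t>n}S_{n,t}\setminus S\Bigr)\to0.$$

*In particular, $\hat L_n\to0$ in probability.*

*Proof.* Write $p=d-1$. Stage $k$ ends at time $a_k2^{kd}$, so by (4), condition (9) is equivalent to

$$a_k=O(k^{1/p}). \tag{10}$$

For a positive integer $\Lambda$, consider the closed set

$$F=\Bigl\{x:\int_{|y-x|\le v}f(y)^p\,dy\le\Lambda^pv^d\text{ for all }v>0\Bigr\}.$$

By the maximal theorem [12, Chap. I], almost every point belongs to $F$ for some $\Lambda$. By Fubini's theorem and dominated convergence, it suffices to fix $\Lambda$ with $F\ne\emptyset$ and prove that

$$P\Bigl\{x\in\bigcup_{t>n}S_{n,t}\Bigr\}\to0\quad\text{for almost every }x\in F\setminus S. \tag{11}$$

Let $\delta$ be the distance to $F$, and let $n$ be large.

We first bound the speed of a line. For $k\ge k_0$, divide $I_k\cap(n,\infty)$ into intervals, called *blocks*, each containing at most $r_k^{-d}/(100C_0\Lambda)$ times. By (4) and (10), this can be done with at most $C_1k^{1/p}$ blocks, where $C_1$ depends on neither $k$ nor $n$.

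Consider an $m$-path of mesh $r_k$ whose first cube meets $\{\delta\le8mr_k\}$. The whole path lies within $10mr_k$ of a point of $F$. By Hölder's inequality and $p=d-1$,

$$\lambda\bigl(S^c\cap(Q_1\cup\dots\cup Q_m)\bigr)\le\Lambda(10mr_k)^{d/p}(mr_k^d)^{1-1/p}\le100\Lambda m^2r_k^d.$$

So (6) holds for every block of stage $k$, whatever the value of $m$. Let $\Gamma_n$ be the event that no such path is traversed in $S^c$ during a block of stage $k$, for any $k\ge k_0$ and any $m\ge(d+2)k$. Lemma 1 gives

$$P(\Gamma_n^c)\le2\sum_{k\ge k_0}N_ke^{-(d+2)k}\to0.$$

Number the blocks $l=1,2,\dots$ in order of time, and let $k(l)$ be the stage of block $l$. Given a line, let $y_0\in S$ be its first point. Let $y_l$ be its last point to have arrived by the end of block $l$, with $y_l=y_0$ if there is none.

Suppose that $\Gamma_n$ occurs and $y_l\ne y_{l-1}$, and put $k=k(l)$. The successor $z$ of $y_{l-1}$ on the line is within $r_k$ of $y_{l-1}$. Taking $m=(d+2)k+\lceil\delta(z)/(8r_k)\rceil$ in the definition of $\Gamma_n$, we see that $|y_l-z|<mr_k$. Hence, for large $n$,

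$$|y_l-y_{l-1}|\le\frac{\delta(y_{l-1})}8+\bigl((d+2)k+3\bigr)r_k\le\max\Bigl\{\frac{\delta(y_{l-1})}2,\ k^2r_k\Bigr\}. \tag{12}$$

The rest of the proof is deterministic. Let $x\in F\setminus S$ satisfy the conclusion of Lemma 2 with $\eta=1/(128C_1)$. Suppose that $\Gamma_n$ occurs and that $x\in S_{n,t}$ for some $t$. Take the line of a stored point which arrived before time $t$ and lies within $\rho_t$ of $x$. There is a first index $M\ge1$ such that

$$|y_M-x|\le k(M)^4r_{k(M)},$$

since the block containing $t$ has this property. Put $j=k(M)$ and $\sigma=j^4r_j$. Then

$$j\ge k_0\quad\text{and}\quad M\le C_1j^{1+1/p}.$$

For large $n$, the distance from $x$ to $S$ exceeds $\sqrt\sigma$, and $\log(1/\sqrt\sigma)\ge j/4$. The sets

$$H_l=\{v\in[\sigma,\sqrt\sigma]:|y_l-x|\le v\le|y_{l-1}-x|\},\qquad1\le l\le M,$$

then cover $[\sigma,\sqrt\sigma]$, whose logarithmic length is at least $j/4$. We divide them into three groups.

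The first group consists of the $H_l$ contained in $E_x$. By Lemma 2, their union has logarithmic length $o(j)$.

The second group consists of the remaining $H_l$ for which $|y_l-y_{l-1}|\le k(l)^2r_{k(l)}$. By the definitions of $M$ and $\sigma$, such a set lies in $[k(l)^4r_{k(l)},\infty)$. Its logarithmic length is therefore at most $k(l)^{-2}$. The total for this group is at most

$$C_1\sum_{k\le j}k^{1/p-2}=O(\log j).$$

Each $H_l$ of the third group contains some $v\notin E_x$, and (12) gives $|y_l-y_{l-1}|\le\delta(y_{l-1})/2$. The segment from $y_{l-1}$ to $y_l$ contains a point $y$ with $|y-x|=v$. Since $\log(1/v)\ge j/4$,

$$|y_l-y_{l-1}|\le\frac{\delta(y_{l-1})}2\le\delta(y)<2\omega(v)\le8\eta vj^{-1/p}.$$

For large $j$ it follows that $H_l\subset[v/2,\infty)$, and that $H_l$ has logarithmic length at most $16\eta j^{-1/p}$. The total for this group is at most $16\eta C_1j=j/8$.

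We have obtained $j/4\le j/8+o(j)$, where the error term depends on neither $n$ nor the line. This is impossible once $k_0$ is large. Thus, for all large $n$, the event $\Gamma_n$ excludes $x$ from every $S_{n,t}$, and (11) follows. Q.E.D.

## 4. A counterexample.

We now show that the conditions on the radii in Theorems 2 and 3 cannot be relaxed, and that nothing can replace them when $p<d-1$. The channels follow a dyadic tree, a device familiar from branched transport (Xia [13]).

**THEOREM 4.** *Assume* (3), *let $1\le p<\infty$, and suppose that one of the following holds:*

(i) $p<d-1$;

(ii) *$p=d-1$ and* (9) *fails;*

(iii) *$p>d-1$ and* (7) *fails.*

*Then there exist an absolutely continuous $\mu$ with support $[-1,0]^d$, and a probability measure $\kappa$ on $[0,1]^d$ with density in $L^p$, such that*

$$P\Bigl\{\limsup_{t\to\infty}\kappa(S_{n,t})=1\Bigr\}\to1.$$

*In particular, $P\{\hat L_n=1\}\to1$ for $\nu=\kappa$.*

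*Proof.* Let $\mu$ have density proportional to $|x|^{-1/2}$ on $[-1,0]^d$, so that $\mu([-u,0]^d)=u^{d-1/2}$. Let $\Omega_n$ be the event that $[-u_k,0]^d$ receives an observation during stage $k$ for every $k\ge k_0-1$. On $\Omega_n$ all these observations are stored. By (4),

$$P(\Omega_n^c)\le\sum_{k\ge k_0-1}\exp\{-(1-\varepsilon)N_ku_k^{d-1/2}\}\to0.$$

For $x\in[0,1)^d$, let $\pi_x(2^{-i})$ be the point obtained by truncating each coordinate of $x$ to $i$ binary digits. Extend $\pi_x$ to $(0,1]$ by linear interpolation. Then $\pi_x$ is 1-Lipschitz, and

$$\pi_x(1)=0,\qquad|\pi_x(w)-x|\le w,\qquad\pi_x(w)\in[0,1-w]^d.$$

For fixed $w$, the point $\pi_x(w)$ takes at most $(2/w)^d$ values as $x$ varies.

A *schedule* consists of large integers $J<J'$, numbers $1=w_J>w_{J+1}>\dots>w_{J'}$, and integers $m_k$, $J<k\le J'$, such that

$$w_k>u_k,\qquad w_{J'}\le2u_{J'},\qquad m_k\ge(w_{k-1}-w_k)/u_k.$$

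Divide $[w_k,w_{k-1}]$ into $m_k$ equal intervals. As $w$ runs downward through their left endpoints, call the cubes $\pi_x(w)+[0,u_k)^d$ the *targets* of $x$ in stage $k$. They lie in $[0,1]^d$. We say that $x$ is *reached* if, for every $J<k\le J'$, the observations of stage $k$ hit these targets in order.

Suppose that $\Omega_n$ occurs, $J\ge k_0$, and $x$ is reached. Each hit in stage $k$ is within $4u_k$ of the preceding hit or, for the very first hit, of the stored point in $[-u_J,0]^d$. All the hits are therefore stored. The last is within $3u_{J'}=6u_{J'+1}$ of $x$. Hence $x\in S_{n,T}$, where $T$ is the first time of stage $J'+1$. This time does not depend on $x$.

Let $K\ge2$. Let $\varphi$ be the smallest nonnegative function that is at least $Km_k/(N_ku_k^d)$ on every target of stage $k$, for all $x$ and $k$. Below, $C$ denotes constants depending only on $d$ and $p$. Stage $k$ has at most $m_k(2/w_k)^d$ distinct targets, so (4) gives

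$$\int\varphi^p\le CK^p\sum_{k=J+1}^{J'}c_k,\qquad\text{where}\quad c_k=m_k^{p+1}\Bigl(\frac{u_k}{w_k}\Bigr)^da_k^{-p}. \tag{13}$$

If $\lambda\ge\varphi\,dx$ and $J\ge k_0$, each observation of stage $k$ hits the next target with conditional probability at least $Km_k/N_k$. Chernoff's bound for the binomial distribution then gives

$$P\{x\text{ is not reached}\}\le\sum_{k=J+1}^{J'}e^{-Km_k/8}. \tag{14}$$

We shall find schedules, with $J$ arbitrarily large, for which both (13) and (14) are arbitrarily small. Put $\beta=s-d=(p+1-d)/p$.

Every schedule ends with a *fast phase*. This phase begins at a stage $k_1$ with $w_{k_1-1}>2u_{k_1-1}$. It uses

$$w_k=w_{k-1}/4,\qquad m_k=\lceil w_{k-1}/u_k\rceil,$$

and it ends at the first $k=J'$ for which $w_k\le2u_k$. The ratio $w_k/u_k$ is halved at each stage and ends in $(1,2]$. Thus, in the fast phase,

$$m_k\ge2^{J'-k}\quad\text{and}\quad c_k\le C\Bigl(\frac{(w_k/u_k)^\beta}{a_k}\Bigr)^p. \tag{15}$$

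In cases (i) and (ii) take $k_1=J+1$, so that $J'\le2J+C$. In case (i) we have $\beta<0$, and (15) gives $\sum c_k\le Ca_J^{-p}$, which tends to zero. In case (ii) we have $\beta=0$, and

$$\sum c_k\le CJa_J^{-p}.$$

This tends to zero along a subsequence, because (10) fails.

In case (iii) we begin with a *slow phase*. Put $b_k=a_ku_k^\beta$ and $\theta=d/(p+1)$. Then $\beta\ge1-\theta>0$, and $\sum b_k=\infty$ because (7) fails. Fix $\eta>0$. For $k=J+1,J+2,\dots$, as long as $\eta b_k<w_{k-1}^\beta$, put

$$w_k=w_{k-1}-\tfrac14\eta b_kw_{k-1}^\theta,\qquad m_k=k+\lceil(w_{k-1}-w_k)/u_k\rceil.$$

Since $\beta+\theta\ge1$, we have $w_k\ge\frac34w_{k-1}$, and so $u_k/w_k\le(2/3)^k/12$. By concavity,

$$w_{k-1}^{1-\theta}-w_k^{1-\theta}\ge\tfrac14(1-\theta)\eta b_k.$$

The sum of $\eta b_k$ over the slow phase is thus at most $4/(1-\theta)$, and so the phase is finite. Using $\theta(p+1)=d$ and $b_k^p=a_k^pu_k^{p+1-d}$, we find that in this phase

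$$c_k\le Ck^{p+1}(2/3)^{kd}+C\eta^{p+1}b_k.$$

The fast phase begins at the first $k_1$ with $\eta b_{k_1}\ge w_{k_1-1}^\beta$. At that stage $(w_k/u_k)^\beta/a_k\le\eta$, and this quantity is multiplied by at most $2^{-\beta}$ at each later stage. Summing over both phases gives

$$\sum c_k\le C\eta^p+C\sum_{k>J}k^{p+1}(2/3)^{kd},$$

which can be made as small as we wish.

In all three cases the right side of (14) is at most $2\sum_{m\ge1}e^{-Km/8}$. We may therefore choose first $K$ and then the schedule. In this way we obtain schedules with starting stages $J_i\to\infty$, final times $T_i$ and functions $\varphi_i$, $i\ge1$, such that $\|\varphi_i\|_{L^p}\le\varepsilon2^{-i}$ and the right side of (14) is at most $2^{-i}$.

The function $\varepsilon^{-1}\sum_i\varphi_i$ belongs to $L^p$ and has integral at most one. Add a constant on $[0,1]^d$ to make it a probability density, and let $\kappa$ have this density. Then $\lambda\ge\varphi_i\,dx$ for every $i$.

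Fix $n$, and let $B_i$ be the set of points of $[0,1)^d$ that are not reached under the $i$th schedule. For large $i$ we have $E\kappa(B_i)\le2^{-i}$, so $\kappa(B_i)\to0$ with probability one. Hence $\kappa(S_{n,T_i})\to1$ almost surely on $\Omega_n$. Q.E.D.

Neither density assumption in Theorem 3 can be dropped. Keep the same $\mu$, let $d\ge2$, and consider the row of $m=1/u_k$ cubes of side $u_k$ along the unit segment of the first axis.

If $\kappa$ is length measure on this segment, each cube has $\lambda$-measure $\varepsilon u_k$, and $N_ku_k/m\to\infty$. The row is then hit in order during stage $k$ with probability tending to one. On $\Omega_n$, the whole segment is therefore accepted at some time, almost surely.

Alternatively, the function equal to $Km/(N_ku_k^d)$ on the row has $L^{d-1}$ norm $O(K/a_k)$. Summing over a sparse set of stages, as in the proof, we obtain $f\in L^{d-1}$ for which the point $(1,0,\dots,0)$ is accepted at some time, almost surely on $\Omega_n$. Thus Theorem 3 fails when $\nu$ has an atom there. This also shows that, under the hypotheses of Theorem 3, the stored points may travel a fixed distance from $S$ however large $n$ is.

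## 5. The choice of radii.

For $1\le p<\infty$, let $\mathcal C_p$ be the class of triples $(\mu,\kappa,\nu)$ such that:

- $\mu$ is arbitrary;
- the restriction of $\kappa$ to $S^c$ has a density in $L^p$;
- $\nu$ is absolutely continuous with respect to $\mu$ on $S$, and with respect to Lebesgue measure on $S^c$.

Theorems 2, 3 and 4 give the following characterization.

**COROLLARY 1.** *Assume* (3). *Then $\hat L_n\to0$ in probability for every triple in $\mathcal C_p$ if and only if either*

$$p>d-1\quad\text{and}\quad\sum_t\rho_t^{\,d+1-(d-1)/p}<\infty,$$

*or*

$$p=d-1\quad\text{and}\quad t\rho_t^d=O\bigl((\log t)^{1/(d-1)}\bigr).$$

The question of whether any suitable radii exist can be answered without monotonicity.

**COROLLARY 2.** *There is a deterministic sequence of positive radii satisfying* (1) *for which the procedure is consistent throughout $\mathcal C_p$ if and only if $p\ge d-1$. In particular, there is such a sequence for $\mathcal C_1$, where the abnormal density is arbitrary, if and only if $d\le2$.*

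*Proof.* If $p\ge d-1$, take $\rho_t^d=(\log(t+2))^{1/d}/t$ and apply Theorem 1 and Corollary 1.

Now let $p<d-1$, and let the radii satisfy (1). Put

$$\alpha_t=\inf_{i\ge t}i\rho_i^d,\qquad\bar\rho_t^{\,d}=\min_{i\le t}\frac{\alpha_i}i.$$

Then $\bar\rho_t\le\rho_t$ and $\bar\rho_t\downarrow0$. Since $\alpha_t\uparrow\infty$, the sequence $t\bar\rho_t^{\,d}=\min_{i\le t}(t/i)\alpha_i$ is nondecreasing and tends to infinity. Theorem 4(i) applies to the radii $\bar\rho_t$, and replacing them by $\rho_t$ only enlarges the accepted sets. Q.E.D.
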